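# ON THE RATE OF DOEBLIN RECURRENCE OF THE MULTIDIMENSIONAL CLVQ ALGORITHM: AN ARRHENIUS LAW

Claude

*Autonomous unpublished manuscript*

We determine how fast the competitive learning vector quantization (CLVQ) algorithm with constant gain $\varepsilon$ forgets its starting value in dimension $d\ge2$. Doeblin recurrence is proved for every nonsingular stimulus distribution with compact connected support, with a mixing time at most $e^{A/\varepsilon}$. This order is optimal. For a density with convex support, under a finiteness condition met by all subanalytic densities, the mixing time and the inverse of the geometric rate of convergence both equal $e^{(\Gamma+o(1))/\varepsilon}$, where $\Gamma$ is given by a variational formula. In that setting, the invariant measures concentrate as $\varepsilon\to0$ on local minima of the distortion with pairwise distinct components. These minima can be arbitrarily far from optimal.

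*Key words and phrases.* Vector quantization, Markov chain, uniform ergodicity, mixing time, large deviations.

## Introduction and main definitions

A quantizer summarizes a probability distribution $\mu$ on $\mathbb R^d$ by $n$ prototypes, or units, $x=(x_1,\dots,x_n)$. Its quality is measured by the distortion

$$E(x):=\frac12\int\min_{1\le i\le n}|x_i-\omega|^2\,\mu(d\omega).\tag{1}$$

When $\mu$ is only known through a stream of samples, $E$ is usually lowered by the CLVQ algorithm, also called online $k$-means. With a constant gain $\varepsilon$, this algorithm is a Markov chain. Bouton and Pagès [5] proved that it is Doeblin recurrent when $\mu$ has a convex support and dominates a multiple of the Lebesgue measure on some open set. Accuracy requires a small gain, so one needs to know how the speed of convergence depends on $\varepsilon$. This paper answers that question and weakens both assumptions.

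*Mathematical definition of the algorithm.* Throughout, $d\ge2$, $n\ge2$, the support $S$ of $\mu$ is compact and $C$ is its convex hull. For $x\in C^n$, the cell $C_i(x)$ is the set of $\omega\in C$ for which $i$ is the lowest index minimizing $|x_i-\omega|$. We say that unit $i$ *wins* these points. Given i.i.d. stimuli $\omega^t$ with law $\mu$ and $\varepsilon\in(0,1)$, the algorithm is

$$X^{t+1}=X^t+\varepsilon F(X^t,\omega^{t+1}),\qquad F_i(x,\omega):=(\omega-x_i)\mathbf 1_{C_i(x)}(\omega).\tag{2}$$

Let $P$ be its transition kernel on $C^n$. With the total variation distance normalized to lie in $[0,1]$, set

$$\Delta(t):=\sup_{x,y\in C^n}\|P^t(x,\cdot)-P^t(y,\cdot)\|.$$

This function is nonincreasing and submultiplicative. The *mixing time* and the *geometric rate* are

$$\tau(\varepsilon):=\inf\{t:\Delta(t)\le\tfrac12\},\qquad \gamma(\varepsilon):=-\lim_{t\to\infty}\frac{\log\Delta(t)}t\ \ge\ \frac{\log2}{\tau(\varepsilon)}.\tag{3}$$

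Doeblin recurrence, or uniform ergodicity, amounts to $\tau(\varepsilon)<\infty$ (see [16], Chapter 16).

Let $D\subset C^n$ be the set of $n$-tuples with pairwise distinct components, and let

$$h(x):=-\int F(x,\omega)\,\mu(d\omega),\qquad Z:=\{x\in D:h(x)=0\}.$$

As in [5], $\mu$ is *strongly diffuse* if it charges no hyperplane. Then $h$ is continuous on $D$ and equals $\nabla E$ there. Some results use the following condition.

> $(\mathscr F)$ The set $Z$ has finitely many connected components $Z_1,\dots,Z_m$, and any two points of a component are joined by a rectifiable path within it.

It holds whenever $\mu$ has a (globally) *subanalytic density*, for instance a uniform, piecewise polynomial or truncated Gaussian density on a compact semialgebraic set. Indeed, parametric integrals of globally subanalytic functions are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [8], so $Z$ is definable. Every bounded definable set has the stated property [11].

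*Existing results on the CLVQ algorithm.* Besides [5], Burton and Faris [6] proved exponential loss of memory for uniform stimuli, and Sadeghi [17] obtained Doeblin's condition for Kohonen algorithms with neighbors. These works keep $\varepsilon$ fixed. Transition times of Kohonen maps with a small gain were examined in the physics literature; see Heskes [15].

The weak limits of the invariant measures as $\varepsilon\to0$ were located in [5] among the zeros of $h$, including those outside $D$. The authors conjectured that only attracting zeros in $D$ are charged. General criteria excluding unstable equilibria are given in [13] and [1]. For decreasing gains, Dasgupta, Mahajan and So [9] proved convergence under the assumption that $Z$ is compact.

The closest quantitative work is that of Azizian, Iutzeler, Malick and Mertikopoulos [2, 3]. They carry the theory of Freidlin and Wentzell [14] over to smooth stochastic gradient descent, and estimate invariant measures and hitting times. Their results do not apply to (2), where $F$ is discontinuous and $E$ is not differentiable outside $D$. Moreover, hitting times alone control neither $\tau$ nor $\gamma$. To our knowledge, the order of these two quantities was not known for any multidimensional CLVQ algorithm.

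Section 1 proves Doeblin recurrence without convexity, together with the optimal order of $\log\tau(\varepsilon)$. Section 2 contains the main result, the exact exponent of $\tau$ and $\gamma$. Section 3 deals with the invariant measures and with the conjecture of [5].

Rescaling changes neither $\tau$ nor $\gamma$, so we assume that $C$ has diameter $1$. Then $|F|\le1$ and $0\le E\le\frac12$. Balls $B(s,r)$ are closed and $\lambda$ is the Lebesgue measure. When a statement holds "for small $\varepsilon$", the threshold never depends on the starting values.

## 1. Doeblin recurrence without convexity

### 1.1. The result

**Theorem 1.** *Assume that $S$ is connected and that $\mu$ is not singular with respect to $\lambda$.*

(a) *There is $A=A(\mu,n)<\infty$ such that, for every $\varepsilon\in(0,1)$, one has $\tau(\varepsilon)\le e^{A/\varepsilon}$, the chain has a unique invariant probability measure $\nu^\varepsilon$, and*

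$$\forall x\in C^n,\ \forall t\in\mathbb N,\qquad\|P^t(x,\cdot)-\nu^\varepsilon\|\le2\exp\big(-te^{-A/\varepsilon}\big).$$

(b) *If moreover $\mu$ has a subanalytic density and $\operatorname{argmin}E$ is not connected (for instance, if it is finite), there is $a>0$ such that $\tau(\varepsilon)\ge e^{a/\varepsilon}$ for small $\varepsilon$.*

**Remarks.** (a) Part (a) contains Theorem 3 of [5]. The support may have an empty interior and need not be path-connected. For connected supports, it settles the existence of $\nu^\varepsilon$ conjectured in Section 3 of [5].

(b) Neither assumption can simply be deleted. If $n=2$ and $S$ consists of two distant balls $B$ and $B'$, then $B\times B'$ and $B'\times B$ are both absorbing. If $\mu$ is purely atomic, then $P^t(x,\cdot)$ and $P^t(y,\cdot)$ are mutually singular for all but countably many $y$.

### 1.2. Gathering and sorting the units

The idea of dragging units along the support comes from [5]. To obtain a rate, we need a strategy that takes $O(1/\varepsilon)$ steps from every starting value.

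Set $N:=\lceil1/\varepsilon\rceil$. For $G,G'\subset C^n$, write $G\Rightarrow G'$ if, for every large enough integer $M$, there is $c>0$ such that

$$\forall\varepsilon\in(0,1),\ \forall x\in G,\qquad\mathbb P_x(X^{MN}\in G')\ge c^N.$$

This relation is transitive and is preserved by finite unions on the left. Sets of $n$-tuples are tacitly intersected with $C^n$.

**Lemma 1.** *Let $x\in C^n$, $s\in S$, $\eta\in(0,1)$ and $t=MN$ with $M\ge n\log(1/\eta)$.*

(a) *If $\omega^1,\dots,\omega^t\in B(s,\eta)$, one of the units that have won lies in $B(s,2\eta)$ at time $t$. With $r:=\max(\eta,\min_i|x_i-s|)$, the units such that $|x_j-s|>r+2\eta$ have not won.*

(b) *If no component of $x$ lies in $B(s,3\eta)$, there are an index $i$ and a set $B\subset B(s,\eta)\cap C_i(x)$ with $\mu(B)\ge\mu(B(s,\eta))/n$ such that $i$ is the only winner as long as the stimuli fall in $B$.*

*Proof.* (a) Some unit wins at least $t/n$ times. Each win multiplies its distance to $B(s,\eta)$ by at most $1-\varepsilon$, so this distance ends below $e^{-M/n}\le\eta$. By convexity, $B(s,r)$ always contains a unit. Hence every winner is within $r+\eta$ of the stimulus, and within $r+2\eta$ of $s$.

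(b) Choose $i$ so that $B:=B(s,\eta)\cap C_i(x)$ has maximal mass. After one or more wins, unit $i$ is at $\theta x_i+(1-\theta)z$ with $\theta<1$ and $z\in B(s,\eta)$. Its distance to any $\omega\in B$ is at most $\theta|x_i-\omega|+2(1-\theta)\eta<|x_i-\omega|$, so it wins again. □

**Lemma 2** (Gathering). *If $S$ is connected, then $C^n\Rightarrow B(p,R)^n$ for all $p\in S$ and $R\in(0,1)$.*

*Proof.* Let $G_k(R)$ be the set of $n$-tuples with at least $k$ components in $B(p,R)$. Since $G_0(R)=C^n$, it suffices to show that $G_k(\eta)\Rightarrow G_{k+1}(R)$ for $k<n$ and $\eta:=R^2/100$.

Let $\Sigma\subset S$ be a finite $\eta$-net containing $p$. Join two points of $\Sigma$ when their distance is at most $2\eta$. This graph is connected because $S$ is.

Let $x\in G_k(\eta)\setminus G_{k+1}(R)$. Then $k$ units, which we call parked, lie in $B(p,\eta)$, and the others lie outside $B(p,R)$. Let $y$ be the position of one of the others. As $y\in C$, some $s\in S$ satisfies $(s-p)\cdot(y-p)\ge|y-p|^2$. Then $|s-y|^2\le|s-p|^2-R^2$, so $|s-p|-|s-y|\ge50\eta$. Hence some $s_0\in\Sigma$ satisfies

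$$|s_0-p|\ge|s_0-y|+48\eta.\tag{4}$$

Follow a simple path $s_0,s_1,\dots$ of the graph toward $p$, up to its first vertex $s_l$ in $B(p,10\eta)$. All these vertices are at distance more than $8\eta$ from $p$.

Apply Lemma 1(a) at $s_0,\dots,s_l$ in turn. No parked unit wins at the first stage, by (4). None wins later, since then $r+2\eta\le6\eta$. At the end, a unit that is not parked lies in $B(s_l,2\eta)\subset B(p,R)$, so the chain is in $G_{k+1}(R)$.

There are at most $\operatorname{card}\Sigma$ stages. Fill the remaining time with stimuli in $B(p,\eta)$, which preserve $G_{k+1}(R)$. This also handles $x\in G_{k+1}(R)$. Each prescription has probability at least $\min_{s\in\Sigma}\mu(B(s,\eta))>0$. □

Under the assumptions of Theorem 1, there are $\alpha>0$ and a Borel set $H$ with $\lambda(H)>0$ and $\mu\ge\alpha\lambda_{|H}$. Let $S'\subset S$ be the support of $\lambda_{|H}$.

**Lemma 3** (Sorting). *There are distinct $s_1,\dots,s_n\in S'$ such that $C^n\Rightarrow\prod_iB(s_i,2\eta)$ for every small $\eta>0$.*

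*Proof.* Let $u_k:=3^{-k}e$, where $e$ is a unit vector. Then $0<|u_k|<|u_k-u_j|$ for $j<k$.

Call $z\to z'$ an *elementary move* if these $n$-tuples differ in one component $i$ only, and $|z_i'-z_i|<|z_i'-z_j|$ for all $j\ne i$. As $d\ge2$, the complement of a finite subset of $\mathbb R^d$ is path-connected. Moving one point at a time, in small steps and through spare positions, we can therefore pass from any permutation of $(u_1,\dots,u_n)$ to $(u_1,\dots,u_n)$ by finitely many elementary moves.

All of this involves finitely many points $u$ and finitely many strict inequalities. Let $p$ be a Lebesgue density point of $H$. For each $u$, the distance from $p+Ru$ to $S'$ is $o(R)$ as $R\to0$. Fix a small $R$, replace the origin by $p$, and replace each $u$ by a point of $S'$ nearest to $p+Ru$. The inequalities are preserved. Let $s_k$ be the point replacing $u_k$.

Let $\eta$ be small. By Lemma 2, we may start in $B(p,\eta)^n$. Apply Lemma 1(b) at $s_1,\dots,s_n$ in turn. Since $|s_k-p|<|s_k-s_j|$ for $j<k$, stage $k$ moves a single unit, from $B(p,\eta)$ to $B(s_k,2\eta)$. The chain thus reaches $\prod_iB(s_{\sigma(i)},2\eta)$ for some permutation $\sigma$. Finally, Lemma 1(a) gives $\prod_iB(z_i,2\eta)\Rightarrow\prod_iB(z_i',2\eta)$ for each of our elementary moves. □

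**Proof of Theorem 1(a).** Fix $\eta$ as in Lemma 3, with $|s_i-s_j|>6\eta$ for $i\neq j$. Set $G:=\prod_iB(s_i,2\eta)$ and $H_i:=H\cap B(s_i,\eta)$. When the chain is in $G$, a stimulus in $H_i$ is won by unit $i$ and keeps the chain in $G$.

For $x,y\in G$, put

$$\theta:=(1-\varepsilon)^{MN}\le e^{-M},\qquad v_i:=\frac\theta{1-\theta}(x_i-y_i).$$

Translations are continuous in $L^1$. So we can fix $M$, independently of $\varepsilon,x,y$, such that $\lambda(H_i\cap(H_i-v_i))\ge\lambda(H_i)/2$. Two stimuli $\omega,\omega'$ with law $\mu$ can then be coupled so that, with probability at least $\alpha\lambda(H_i)/2$, both lie in $H_i$ and $\omega'=\omega+v_i$.

Use this coupling $MN$ times for each $i$ in turn. If it always succeeds, the $i$th components of the two chains end up differing by $\theta(x_i-y_i)-(1-\theta)v_i=0$.

Two chains with arbitrary starting values are first run independently into $G$, by Lemma 3. Altogether, $\Delta(M'N)\le1-c^N$ with $M'$ and $c>0$ independent of $\varepsilon$. Thus $P^{M'N}$ is a strict contraction on probability measures, which gives the existence and uniqueness of $\nu^\varepsilon$. Moreover,

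$$\tau(\varepsilon)\le M'N\lceil c^{-N}\rceil,\qquad\|P^t(x,\cdot)-\nu^\varepsilon\|\le\Delta(t)\le2^{1-t/\tau(\varepsilon)}.$$

Since $N\le2/\varepsilon$, the result follows. □

### 1.3. The lower bound

Set $\Lambda(x,p):=\log\int e^{p\cdot F(x,\omega)}\mu(d\omega)$ for $p\in(\mathbb R^d)^n$.

**Lemma 4.** *For every $\mu$ and every $x\in C^n$,*

$$\Lambda(x,p)\le-p\cdot h(x)+\tfrac12|p|^2,\tag{5}$$

$$P(e^{E/\varepsilon})(x)\le\exp\Big(\frac{E(x)}\varepsilon+\frac{\varepsilon-|h(x)|^2}2\Big).\tag{6}$$

*Proof.* Inequality (5) is Hoeffding's lemma. Keeping the cells of $x$ in (1) gives the familiar bound $E(x+v)\le E(x)+h(x)\cdot v+|v|^2/2$ (see, e.g., [9]). Take $v=\varepsilon F(x,\omega)$ and apply (5) with $p=h(x)$. □

We will use the following consequence of optional stopping twice. If $\Psi\ge0$ satisfies $P\Psi\le\Psi+b$ on a set $G$ and $\Psi\ge b'$ outside $G$, with $b,b'>0$, then

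$$\mathbb P_x(\text{the chain leaves }G\text{ by time }t)\le(\Psi(x)+bt)/b'.\tag{7}$$

**Proof of Theorem 1(b).** The minimizers of $E$ lie in $D$, since moving a duplicated unit to an unoccupied point of $S$ lowers $E$. By $(\mathscr F)$, $E$ takes finitely many values on $Z$. So for small $a>0$, the set $G:=\{E\le\min E+3a\}$ has three properties:

- it is a compact subset of $D$;
- it splits into two parts at positive distance, each containing a minimizer;
- $|h|$ is bounded away from $0$ on $G\cap\{E\ge\min E+a\}$.

By (6), for small $\varepsilon$, (7) applies to $\Psi:=e^{(E-\min E)/\varepsilon}$ with $b=2e^{a/\varepsilon}$ and $b'=e^{3a/\varepsilon}$. The steps have length at most $\varepsilon$. Hence a chain started at a minimizer stays in its part of $G$ up to time $e^{a/\varepsilon}$, with probability tending to $1$. Comparing the two parts gives the result. □

## 2. The exact rate of Doeblin recurrence

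### 2.1. The main result

Let $\Omega:=D\cap(\mathring C)^n$. This open set is connected because $d\ge2$. Define

$$L(x,v):=\sup_p\{p\cdot v-\Lambda(x,p)\},\qquad I(\varphi):=\int_0^TL(\varphi(s),\dot\varphi(s))\,ds.$$

For $x,y\in\Omega$, let $V(x,y)$ be the infimum of $I(\varphi)$ over all $T>0$ and all Lipschitz paths $\varphi:[0,T]\to\Omega$ from $x$ to $y$. Under the assumptions below, $Z\subset\Omega$ and $V$ has a constant finite value $V_{ab}$ on $Z_a\times Z_b$ (Lemmas 5 and 7).

A *$k$-forest* on $\{1,\dots,m\}$ is a set of arrows without cycles, in which $k$ vertices (the roots) have no outgoing arrow and every other vertex has exactly one. Its cost is the sum of $V_{ab}$ over its arrows $a\to b$. Let $W_k$ be the least cost of a $k$-forest, and set

$$\Gamma:=W_1-W_2\ge0\qquad(\Gamma:=0\text{ if }m=1).$$

For finite matrices, this expression goes back to Wentzell [18]. A component $Z_a$ is called *minimizing* if $E\ge E(Z_a)$ in a neighborhood of $Z_a$.

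**Theorem 2** (Arrhenius law). *Assume that $\mu$ has a density, that $S=C$ and that $(\mathscr F)$ holds. Then*

$$\lim_{\varepsilon\to0}\varepsilon\log\tau(\varepsilon)=\lim_{\varepsilon\to0}\varepsilon\log\frac1{\gamma(\varepsilon)}=\Gamma.$$

*Moreover, $\Gamma>0$ if and only if at least two components are minimizing.*

**Remarks.** (a) The density need not be continuous, bounded or bounded below. No uniqueness is assumed for the equation $\dot x=-h(x)$.

(b) As in [5], the units are labeled. If $Z$ is finite, the $n!$ permutations of an optimal quantizer are minimizing components, so $\Gamma>0$.

The reduction to a finite graph follows the scheme of [14], Chapter 6. Three further ingredients are needed: a control of the collisions between units, an exact coalescence of small cost, and a comparison of $\gamma$ with $\tau$ that does not use reversibility.

### 2.2. Collisions between units

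In this subsection, we only assume that $\mu$ is strongly diffuse and $S=C$.

Let $x_i\ne x_j$ and $u:=(x_i-x_j)/|x_i-x_j|$. The definition of the cells gives

$$\forall\omega\in C_i(x),\qquad(\omega-x_i)\cdot u\ge-\tfrac12|x_i-x_j|.\tag{8}$$

Hence $(F_i-F_j)(x,\omega)\cdot u\ge-\frac12|x_i-x_j|$ for every $\omega$. In particular, distinct units never merge.

Let $q(x)$ be the least of the distances $|x_i-x_j|$, $i\ne j$, and $\operatorname{dist}(x_i,\partial C)$. Since $\operatorname{dist}(\cdot,\partial C)$ is concave on $C$, we obtain

$$q(x+\varepsilon F(x,\omega))\ge(1-\varepsilon)q(x),\qquad q(x-\varepsilon h(x))\ge(1-\varepsilon)q(x).\tag{9}$$

So a chain started in a compact subset of $\Omega$ stays, up to time $T/\varepsilon$, in a compact subset of $\Omega$ that does not depend on $\varepsilon\le\frac12$.

The next lemma shows that the gradient does not become small near a collision.

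**Lemma 5.** *There is $\delta>0$ such that $|h(x)|\ge\delta$ whenever $0<|x_i-x_j|\le\delta$ for some $i,j$. Consequently, $Z$ is a compact subset of $\Omega$, and $\inf_{D\setminus U}|h|>0$ for every neighborhood $U$ of $Z$.*

*Proof.* Otherwise, there are $i,j$ and $x^k\to x$ with $h(x^k)\to0$ and $0<|x_i^k-x_j^k|\to0$. Let $J:=\{l:x_l=x_i\}$. A small fixed neighborhood of $x_i$ in $C$ has positive mass, since $S=C$. For large $k$, it is covered by the cells $C_l(x^k)$, $l\in J$.

Along a subsequence, there are thus $a>0$, $l\in J$ and $l'\in\{i,j\}$ with $\mu(C_l(x^k))\ge2a$ and $0<r_k:=|x_l^k-x_{l'}^k|\to0$. By compactness and strong diffuseness, there is $w>0$ such that every slab of width $2w$ has mass at most $a$. Integrating (8) for the pair $(l,l')$ gives $|h_l(x^k)|\ge aw-r_k/2$ for large $k$, a contradiction.

The consequences follow from the continuity of $h$ on $D$. To see that $Z\subset\Omega$, note that each component of $x\in Z$ is the barycenter of a cell of positive mass. It therefore lies on no supporting hyperplane of $C$. □

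**Lemma 6.** *For every neighborhood $U$ of $Z$ and every $\kappa>0$, there is $R$ such that, for small $\varepsilon$ and all $x\in C^n$,*

$$\mathbb P_x\big(\operatorname{card}\{t<\varepsilon^{-2}:X^t\notin U\}>R/\varepsilon\big)\le e^{-\kappa/\varepsilon}.$$

*Proof.* Let $B$ be the set of $x\notin D$ whose distinct components are more than $\delta$ apart. By Lemma 5, $|h|\ge c>0$ outside $U\cup B$. Iterating (6) gives

$$\mathbb E_x\exp\Big(\tfrac12\sum_{t<\varepsilon^{-2}}|h(X^t)|^2\Big)\le e^{2/\varepsilon}.$$

So the probability of spending more than $R/(2\varepsilon)$ of these steps outside $U\cup B$ is at most $e^{(2-c^2R/4)/\varepsilon}$.

The number of distinct components never decreases. At each visit to $B$, it increases with conditional probability at least $c':=\inf_{s\in C}\mu(B(s,\delta/2))>0$. So the probability of more than $nk$ visits to $B$ is at most $n(1-c')^k$. It remains to take $R$ large. □

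Applying the lemma to a stationary chain, we find that any invariant probability measures satisfy

$$\nu^\varepsilon(C^n\setminus U)=O(\varepsilon).\tag{10}$$

### 2.3. Large deviation estimates

For the rest of Section 2, the assumptions of Theorem 2 are in force.

For $x\in\Omega$, let $\Theta(x)$ be the convex hull of the support of the law of $F(x,\omega)$. The support of $\mu_{|C_i(x)}$ is the closed cell, a convex body with $x_i$ in its interior. Hence $0\in\mathring\Theta(x)$, and $\Theta$ has a closed graph over $\Omega$. Outside $\Theta(x)$, the function $L(x,\cdot)$ is infinite.

For a compactly supported law not carried by a hyperplane, the gradient of the log-Laplace transform is a bijection onto the interior of the convex hull of the support ([4], Theorem 9.2). Thus $(x,p)\mapsto(x,\nabla_p\Lambda(x,p))$ is a bijection onto

$$\mathscr O:=\{(x,v):x\in\Omega,\ v\in\mathring\Theta(x)\}.$$

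Both $\Lambda$ and $\nabla_p\Lambda$ are jointly continuous, by dominated convergence. By invariance of domain, $\mathscr O$ is open and the inverse $p(x,v)$ is continuous. Therefore $L(x,v)=p(x,v)\cdot v-\Lambda(x,p(x,v))$ is continuous on $\mathscr O$, a set which contains $\Omega\times\{0\}$.

**Lemma 7.** (a) *$V$ is finite, locally Lipschitz and satisfies the triangle inequality. It vanishes on each $Z_a\times Z_a$, and $V(x,y)\ge2(E(y)-E(x))$.*

(b) *If $Z_a$ is minimizing, then $V_{ab}>0$ for all $b\ne a$. Otherwise, there is $b$ with $E(Z_b)<E(Z_a)$ and $V_{ab}=0$.*

*Proof.* (a) Paths can be concatenated, and $L$ is locally bounded near $\Omega\times\{0\}$. This gives the first sentence.

For $z\in Z$, Jensen's inequality gives $\Lambda(z,\cdot)\ge0$, and $p(z,0)=0$. So $L(z,v)\le|p(z,v)||v|=o(|v|)$, uniformly on $Z$. A rectifiable path in $Z_a$, run slowly, thus has arbitrarily small cost.

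Taking $p=2h(x)$ in (5) gives $L(x,v)\ge2\nabla E(x)\cdot v$. Since also $L\ge0$,

$$I(\varphi)\ge2\max_s\big(E(\varphi(s))-E(\varphi(0))\big).\tag{11}$$

(b) Let $Z_a$ be minimizing and let $r$ be small. Then $E>E(Z_a)$ on the compact set $\{\operatorname{dist}(\cdot,Z_a)=r\}$, because a point of equality would be a local minimizer and would belong to $Z$. Now use (11).

Otherwise, there are points $y$ arbitrarily close to $Z_a$ with $E(y)<E(Z_a)$. By (9), a limit of Euler polygons gives a solution $\varphi:[0,\infty)\to\Omega$ of $\dot\varphi=-h(\varphi)$ starting from $y$. It has zero cost, and $\int_0^\infty|h(\varphi)|^2\le\frac12$. By Lemma 5, it accumulates on some $Z_b$. Hence $V(y,\cdot)=0$ on $Z_b$, and $E(Z_b)\le E(y)$. Let $y$ approach $Z_a$ along a sequence for which $b$ is constant. □

Since $\Lambda$ is only continuous in $x$, we prove the two estimates that we need. The methods are standard: a subsolution for the upper bound, and a change of measure with the entropy inequality (see [12]) for the lower bound.

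**Lemma 8.** *Let $K,G\subset\Omega$ be compact, $z\in Z$ and $\eta>0$.*

(a) *For every $T>0$, for small $\varepsilon$, all $x\in K$ and all $t\le T/\varepsilon$,*

$$\mathbb P_x(X^t\in G)\le\exp\Big(-\frac{\min_{K\times G}V-\eta}\varepsilon\Big).$$

(b) *There is $T_0$ such that, for every $T\ge T_0$ and $r>0$, for small $\varepsilon$ and all $x\in K$,*

$$\mathbb P_x\big(|X^{\lfloor T/\varepsilon\rfloor}-z|\le r\big)\ge\exp\Big(-\frac{V(x,z)+\eta}\varepsilon\Big).$$

*Proof.* (a) The function $u(y):=\min_{x\in K}V(x,y)$ is locally Lipschitz and vanishes on $K$. At a point $y$ of differentiability, let $v:=\nabla_p\Lambda(y,\nabla u(y))$. Moving from $y$ with velocity $v$ for a short time shows that

$$\nabla u(y)\cdot v\le L(y,v)=\nabla u(y)\cdot v-\Lambda(y,\nabla u(y)).$$

So $\Lambda(y,\nabla u(y))\le0$ almost everywhere.

Let $K'\subset\Omega$ be a compact set containing the chain up to time $T/\varepsilon$, and let $\theta>0$. As $\Lambda$ is continuous and convex in $p$, mollifying $u$ gives a function $\tilde u$, smooth near $K'$, with $|\tilde u-u|\le\theta$ and $\Lambda(y,\nabla\tilde u(y))\le\theta$ on $K'$. By Taylor's formula, $P(e^{\tilde u/\varepsilon})\le e^{\tilde u/\varepsilon+2\theta}$ on $K'$ for small $\varepsilon$. Hence $\mathbb E_xe^{u(X^t)/\varepsilon}\le e^{2\theta(1+T)/\varepsilon}$, and Markov's inequality concludes.

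(b) *Step 1.* We find $T_0$ and a compact set $\mathscr O'\subset\mathscr O$ with the following property. For all $x\in K$ and $T\ge T_0$, some path $\varphi$ of duration $T$ joins $x$ to $z$, with $I(\varphi)\le V(x,z)+\eta/2$ and $(\varphi,\dot\varphi)\in\mathscr O'$ almost everywhere.

For a given $x_0\in K$, take a nearly optimal path $\psi$ and slow it down to $\psi(\theta\,\cdot)$, with $\theta<1$ close to $1$. As $L(y,\theta v)\le\theta L(y,v)+(1-\theta)L(y,0)$, the cost increases by at most $O(1-\theta)$. The positions and velocities now lie in $\{(y,\theta v):y\in\operatorname{range}\psi,\ v\in\Theta(y)\}$, a compact subset of $\mathscr O$. For $x$ near $x_0$, first run along $[x,x_0]$ at a fixed small speed. Finitely many such neighborhoods cover $K$. Finally, resting at $z$ costs nothing.

*Step 2.* Choose $\rho\le r/2$ such that, if $(y,v)\in\mathscr O'$ and $|y'-y|\le\rho$, then $(y',v)\in\mathscr O$ and $L(y',v)\le L(y,v)+\eta/(4T)$. Let $v_t:=(\varphi(\varepsilon t+\varepsilon)-\varphi(\varepsilon t))/\varepsilon$.

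Define a law $\mathbb Q$ for the first $\lfloor T/\varepsilon\rfloor$ stimuli as follows. Until $|X^t-\varphi(\varepsilon t)|$ first exceeds $\rho$, draw $\omega^{t+1}$ from

$$e^{p\cdot F(X^t,\omega)-\Lambda(X^t,p)}\mu(d\omega),\qquad p:=p(X^t,v_t).$$

Afterwards, draw it from $\mu$. This is well defined because $\mathring\Theta(X^t)$ is convex.

A tilted step has relative entropy $L(X^t,v_t)$. By convexity of $L$ in $v$, the relative entropy $\mathscr H$ of $\mathbb Q$ with respect to $\mathbb P_x$ is at most $(I(\varphi)+\eta/4)/\varepsilon$.

Under $\mathbb Q$, the stopped process $X^t-\varphi(\varepsilon t)$ is a martingale whose increments have conditional variance at most $\varepsilon^2$. So the event $B$ that its norm never exceeds $\rho$ satisfies $\mathbb Q(B)\ge1-T\varepsilon/\rho^2$. On $B$, the chain ends within $\rho+\varepsilon$ of $z$. The entropy inequality $\log\mathbb P_x(B)\ge-(\mathscr H+\log2)/\mathbb Q(B)$ completes the proof. □

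### 2.4. Coalescence of nearby chains

**Lemma 9.** *Let $K\subset\Omega$ be compact.*

(a) *For every $\eta>0$, there is $r>0$ with the following property. For small $\varepsilon$, two chains started at $x,y\in K$ with $|x-y|\le r$ can be coupled so as to agree at time $\lfloor1/\varepsilon\rfloor$ with probability at least $e^{-\eta/\varepsilon}$.*

(b) *There are $k\in\mathbb N$ and $w>0$ such that, for small $\varepsilon$, $\|P^k(x,\cdot)-P^k(y,\cdot)\|\le1/100$ whenever $x,y\in K$ and $|x-y|\le\varepsilon w$.*

*Proof.* Up to time $1/\varepsilon$, both chains stay in a compact set $K'\subset\Omega$, on which all cells have mass at least some $2\beta>0$. Let $f$ be the density of $\mu$ and $f_{i,x}:=f\mathbf 1_{C_i(x)}$. The map $x\mapsto f_{i,x}$ is continuous from $K'$ into $L^1$. Given $\theta\in(0,\beta]$, there is therefore $w>0$ such that

$$\sum_i\int|f_{i,x}(\omega)-f_{i,y}(\omega+v_i)|\,d\omega\le\theta$$

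whenever $x,y\in K'$, $|x-y|\le w$ and all $|v_i|\le w$.

When the chains are at such $x,y$, let $v_i$ be the projection of $(1-\varepsilon)(x_i-y_i)/\varepsilon$ onto $B(0,w)$. A *good step of type $i$* gives them the stimuli $\omega$ and $\omega+v_i$, with subprobability density $\min(f_{i,x}(\omega),f_{i,y}(\omega+v_i))$. The remaining mass is coupled independently.

A step is good with probability at least $1-\theta$, and good of a given type with probability at least $\beta$. In a good step of type $i$, unit $i$ wins in both chains, and $|x_i-y_i|$ becomes $((1-\varepsilon)|x_i-y_i|-\varepsilon w)_+$.

(a) Take $r:=\beta w/2$. Then $\lceil\beta/(2\varepsilon)\rceil$ good steps of each type make the chains equal. Under the kernel of good steps normalized to mass $1$, this happens by time $\lfloor1/\varepsilon\rfloor$ with probability at least $\frac12$ for small $\varepsilon$, by comparison with a binomial law. The true probability is thus at least $\frac12(1-\theta)^{1/\varepsilon}$. Take $\theta$ small.

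(b) Now one good step of each type suffices. The coupling fails within $k$ steps with probability at most $k\theta+n(1-\beta)^k$. Choose $k$, then $\theta$. □

### 2.5. Proof of Theorem 2

We use the following comparison principle ([14], Chapter 6, Lemmas 3.1–3.4).

> Let the state space of a Markov chain be split into sets $A_1,\dots,A_l$, and let $(p_{ij})$ be a stochastic matrix with positive entries. Suppose that, for $j\ne i$, the probability of jumping from any point of $A_i$ into $A_j$ is within a factor $b$ of $p_{ij}$. Then the invariant masses of the $A_i$, and the mean hitting times of their unions, are within a factor $b^{c(l)}$ of the same quantities for $(p_{ij})$.

We also need to estimate the meeting time of two finite chains.

**Lemma 10.** *Let $Q$ be an $m\times m$ stochastic matrix with positive entries and $Q(a,a)\ge\frac12$, where $m\ge2$. Let $\Phi_k$ be the sum, over all $k$-forests, of $\prod_{a\to b}Q(a,b)$. Let $\mathfrak m$ be the largest mean meeting time of two independent $Q$-chains. Then $\mathfrak m\asymp\Phi_2/\Phi_1$, with constants depending only on $m$.*

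*Proof.* Let $\zeta_2,\dots,\zeta_m$ be the nonzero eigenvalues of $\mathrm{Id}-Q$. The matrix-forest theorem [7] states that $\det(z\,\mathrm{Id}+\mathrm{Id}-Q)=\sum_k\Phi_kz^k$. Hence $\Phi_2/\Phi_1=\sum_j1/\zeta_j$.

The theorem of Dmitriev and Dynkin [10] gives $\operatorname{Re}\zeta_j\ge\sin(\pi/m)|\zeta_j|$. As $2Q-\mathrm{Id}$ is stochastic, we also have $|1-\zeta_j|^2\le1-\operatorname{Re}\zeta_j$. Therefore

$$g:=1-\max_j|1-\zeta_j|\asymp\min_j|\zeta_j|\asymp\Phi_1/\Phi_2.$$

By coupling, the Dobrushin coefficient of $Q^t$ is at most $\frac12$ for $t=\lceil2\mathfrak m\rceil$. So $(1-g)^t\le\frac12$, which gives $\mathfrak m\ge1/(6g)$.

Conversely, let $B:=Q^s-\lim_tQ^t$ with $s:=\lceil c/g\rceil$. Its eigenvalues have modulus at most $e^{-c}$, and all its powers have $\ell^\infty$ operator norm at most $2$. By the Cayley–Hamilton theorem,

$$\|B^m\|\le2\big((1+e^{-c})^m-1\big)\le\frac1{2m}$$

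for a suitable $c=c(m)$. At time $ms$, each chain is then at a state of largest invariant mass, fixed in advance, with probability at least $1/(2m)$. So $\mathfrak m\le4m^3s$. □

From now on, let $Q(a,b):=e^{-V_{ab}/\varepsilon}/(2m)$ for $a\ne b$, with the diagonal that makes $Q$ stochastic. If $m\ge2$, Lemma 10 gives $\varepsilon\log\mathfrak m\to\Gamma$. Below, $c$ denotes constants that depend only on $m$.

*Step 1: reduction to $Q$.* Fix $\eta>0$ and points $z_a\in Z_a$. Let $U_a$ be the closed $r_0$-neighborhood of $Z_a$, and $U:=\bigcup_aU_a$. Take $r_0<1$ so small that the $U_a$ are disjoint subsets of $\Omega$ and $|V-V_{ab}|\le\eta$ on $U_a\times U_b$. Let $r\le r_0$ be given by Lemma 9(a) for $K=U$.

Fix a large $T\ge1$, and set $\ell:=\lfloor T/\varepsilon\rfloor$ and $Y_k:=X^{k\ell}$. By Lemma 8, for each fixed $k$, small $\varepsilon$ and $x\in U_a$,

$$\mathbb P_x(|Y_1-z_b|\le r/2)\ge e^{-(V_{ab}+2\eta)/\varepsilon},\qquad\mathbb P_x(Y_k\in U_b)\le e^{-(V_{ab}-2\eta)/\varepsilon}.\tag{12}$$

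Let $Y'$ be an independent copy of $Y$, and let $\sigma$ be the first $k\ge1$ with $(Y_k,Y_k')\in U\times U$. If $Y_k\notin U$, then $X$ spends at least $r_0/(2\varepsilon)$ of the times in $[k\ell,(k+1)\ell)$ outside the $r_0/2$-neighborhood of $Z$. Apply Lemma 6 to this neighborhood, with $\kappa:=1+2\max V_{ab}$, and take an integer $k_0>4R/r_0$. From any starting pair,

$$\mathbb P(\sigma>k_0)\le2e^{-\kappa/\varepsilon},\qquad\text{hence}\qquad\mathbb E\sigma\le2k_0.\tag{13}$$

Consider $(Y,Y')$ at its visits to $U\times U$. By (12) and (13), this induced chain jumps from any point of $U_a\times U_{a'}$ into $U_b\times U_{b'}$ with a probability within a factor $e^{5\eta/\varepsilon}$ of $Q(a,b)Q(a',b')$. In the same way, the chain induced by $Y$ on $U$ is within this factor of $Q$.

Let $\mathfrak M$ be the supremum, over all starting pairs, of the mean time that $(Y,Y')$ takes to hit $\bigcup_aU_a\times U_a$. The comparison principle and (13) give, for small $\varepsilon$,

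$$\mathfrak M\le e^{(\Gamma+c\eta)/\varepsilon}\qquad\text{and, if }m\ge2,\qquad\mathfrak M\ge e^{(\Gamma-c\eta)/\varepsilon}.\tag{14}$$

*Step 2: the mixing time.* Run two chains independently until $Y$ and $Y'$ lie in the same $U_a$. With probability at least $\frac12$, this takes at most $\lceil2\mathfrak M\rceil$ steps of $Y$. By (12), one more step brings both within $r/2$ of $z_a$ with probability at least $e^{-4\eta/\varepsilon}$. Then use Lemma 9(a). This yields

$$\Delta\big((\lceil2\mathfrak M\rceil+2)\ell\big)\le1-\tfrac12e^{-5\eta/\varepsilon}.$$

Hence $\tau(\varepsilon)\le e^{(\Gamma+c\eta)/\varepsilon}$.

Conversely, by (10), some $U_a$ has $\nu^\varepsilon$-mass at least $1/(2m)$. Let $j:=\lceil\log_2(4m)\rceil$. At any time after $j\tau(\varepsilon)$, each copy is in $U_a$ with probability at least $1/(4m)$. Hence

$$\mathfrak M\le16m^2\big(j\tau(\varepsilon)/\ell+1\big).$$

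With (14), and with $\tau\ge1$ when $m=1$, this gives $\tau(\varepsilon)\ge e^{(\Gamma-c\eta)/\varepsilon}$. As $\eta$ is arbitrary, $\varepsilon\log\tau(\varepsilon)\to\Gamma$.

*Step 3: the geometric rate.* In view of (3) and Step 2, it suffices to prove

$$\gamma(\varepsilon)=O(1)\qquad\text{and}\qquad\tau(\varepsilon)=O\Big(\varepsilon^{-nd}\Big(\frac1\varepsilon+\frac1{\gamma(\varepsilon)}\Big)\Big).\tag{15}$$

The first bound settles the case $\Gamma=0$, and the second the case $\Gamma>0$.

Fix $x\in\Omega$ and $\rho<q(x)/4$. Perturb $x_1$ slightly, so that it is not an atom of the first marginal of $\nu^\varepsilon$. As long as the stimuli fall in $B(x_2,\rho)$, unit $1$ does not move. So $\Delta(t)\ge\mu(B(x_2,\rho))^t$, which is the first bound.

For the second, we approximate a power of $P$ by an operator of polynomial rank, and bound the resolvent by the classical determinant argument. By Lemma 6 and (9), there are a compact set $K\subset\Omega$ and a time $t_1=O(1/\varepsilon)$ with $P^{t_1}(x,K)\ge99/100$ for all $x$. Take $k$ and $w$ from Lemma 9(b). Split $K$ into $l=O(\varepsilon^{-nd})$ Borel sets $K_j$ of diameter at most $\varepsilon w$, and pick $y_j\in K_j$.

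We work on bounded complex Borel functions, with the supremum norm. Let $\Pi f:=\nu^\varepsilon(f)$, $s:=\lceil3/\gamma(\varepsilon)\rceil$ and $t_2:=t_1+k+s$. Since $\Delta(t)\le\|P^t-\Pi\|\le2\Delta(t)$, the operator $\mathsf A:=P^{t_2}-\Pi$ has spectral radius at most $e^{-3}<\frac14$. Define

$$\mathsf Jf:=\big((P^{k+s}-\Pi)f(y_j)\big)_{j\le l},\qquad(\mathsf G\xi)(x):=\sum_jP^{t_1}(x,K_j)\xi_j\quad(\xi\in\mathbb C^l).$$

Then $\|\mathsf J\|\le2$ and $\|\mathsf G\|\le1$. By the choice of $K$ and of the $K_j$, the remainder $\mathsf B:=\mathsf A-\mathsf G\mathsf J$ has norm at most $4/100$.

For $|z|\le4$, the operator $\mathsf R:=(\mathrm{Id}-z\mathsf B)^{-1}$ has norm at most $2$, and $\mathrm{Id}-z\mathsf A$ is invertible. Hence the $l\times l$ matrix $\mathsf M(z):=\mathrm{Id}-z\mathsf J\mathsf R\mathsf G$ is invertible, and

$$(\mathrm{Id}-z\mathsf A)^{-1}=\big(\mathrm{Id}+z\mathsf R\mathsf G\,\mathsf M(z)^{-1}\mathsf J\big)\mathsf R.$$

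The rows of $\mathsf M(z)$ have $\ell^1$ norm at most $17$, so its determinant and cofactors have modulus at most $17^l$. The function $l\log17-\log|\det\mathsf M(z)|$ is nonnegative and harmonic on $|z|<4$, and equals $l\log17$ at $0$. Harnack's inequality gives $|\det\mathsf M(z)|\ge17^{-2l}$ on $|z|=2$.

On that circle, therefore, $\|(\mathrm{Id}-z\mathsf A)^{-1}\|\le17^{5l}$. Cauchy's formula yields $\|\mathsf A^j\|\le17^{5l}2^{-j}$ for all $j$. Thus $\tau(\varepsilon)\le22\,l\,t_2$, which proves (15).

*Step 4: positivity of $\Gamma$.* By Lemma 7(b), at least one component is minimizing. If there is only one, the arrows of zero cost given by that lemma form a $1$-forest. Then $W_1=0$ and $\Gamma=0$.

If there are at least two, one of them is not the root of a given optimal $1$-forest. Its outgoing arrow has positive cost, and deleting this arrow shows that $W_2<W_1$. □

## 3. The invariant measures for small gains

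Let $W(a)$ be the least cost of a $1$-forest with root $a$.

**Theorem 3.** (a) *If $\mu$ is strongly diffuse and $S=C$, every weak limit of invariant probability measures as $\varepsilon\to0$ is supported by the compact set $Z\subset D$.*

(b) *Under the assumptions of Theorem 2, every weak limit is supported by the components $Z_a$ with $W(a)=W_1$. All these components are minimizing.*

(c) *Let $n=d=2$ and $R>1$. There is a piecewise constant density, satisfying the assumptions of Theorem 2, for which every weak limit is supported by $\{E\ge R\min E\}$.*

**Remark.** For convex supports, (a) confirms the conjecture at the end of [5] that the boundary of $D$ is never charged. Part (b) confirms, in the setting of Theorem 2, that only attracting equilibria are charged. Its analogue for smooth gradients is in [2], where it is also noted that the selected minima need not be global.

*Proof.* (a) This is Lemma 5 together with (10).

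(b) By the Markov chain tree theorem ([14], Chapter 6, Lemma 3.1), the invariant law $\pi$ of $Q$ satisfies $\varepsilon\log\pi(a)\to W_1-W(a)$. The normalized restriction of $\nu^\varepsilon$ to $U$ is invariant for the chain induced by $Y$. By Step 1 above, $\nu^\varepsilon(U_a)\le e^{c\eta/\varepsilon}\pi(a)$. This tends to $0$ if $W(a)>W_1$ and $\eta$ is small.

Suppose that $Z_a$ is not minimizing, and let $B:=\{b:E(Z_b)<E(Z_a)\}$. By Lemma 7(b), the stationary flow of $Q$ into $B$ is at least $\pi(a)/(2m)$. By Lemma 7(a), the flow out of $B$ is exponentially small in $1/\varepsilon$. The two flows are equal, so $W(a)>W_1$.

(c) We drop the normalization of the diameter, which only affects the number of steps in Lemma 1. Let $s_1:=(0,0)$, $s_2:=(1,0)$, $s_3:=(10,0)$, and take $\rho\le1/100$, $\kappa\le1/3$, $\beta\le1/2$. Let $\mu_0$ spread the masses $(1-\kappa)/2$, $(1-\kappa)/2$ and $\kappa$ uniformly on the three disks $B(s_k,\rho)$. Set

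$$C:=[s_1,s_3]+B(0,\rho),\qquad\mu:=(1-\beta)\mu_0+\beta\,\lambda_{|C}/\lambda(C).$$

This density is semialgebraic, so $(\mathscr F)$ holds. With $K_1:=[s_1,s_2]+B(0,2\rho)$ and $K_2:=B(s_3,2\rho)$, define

$$\chi(x):=\min_{i\ne j}\big(\operatorname{dist}(x_i,K_1)+\operatorname{dist}(x_j,K_2)\big).$$

*Reaching $\{\chi=0\}$.* Use Lemma 1 with $\eta=\rho$. First bring a unit into $B(s_1,2\rho)$. Next bring exactly one unit into $K_2$, by part (a) if some unit is within distance $5$ of $s_3$, and by part (b) otherwise. The remaining unit is within distance $6$ of $s_1$, so part (a) brings it alone into $B(s_1,2\rho)$.

Thus $C^2\Rightarrow\{\chi=0\}$, with constants independent of $\beta$. So there is $A>0$, independent of $\beta$, such that $\{\chi=0\}$ is hit by time $t:=\lceil e^{A/\varepsilon}\rceil$ with probability tending to $1$, uniformly in the starting value.

*Staying in $G:=\{\chi\le1\}$.* On $G$, a stimulus drawn from $\mu_0$ does not increase $\chi$, and any stimulus increases it by at most $11\varepsilon$. If $\frac12\le\chi\le1$, then $\chi$ decreases by at least $\varepsilon/4$ with probability at least $\kappa/2$. On this band, $\Psi:=e^{4A\chi/\varepsilon}$ therefore satisfies

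$$P\Psi\le\Big(1-\frac\kappa2(1-e^{-A})+\beta e^{44A}\Big)\Psi\le\Psi,$$

once $\beta$ is fixed small enough. Apply (7) with $b=e^{2A/\varepsilon+44A}$ and $b'=e^{4A/\varepsilon}$. From $\{\chi=0\}$, the probability of leaving $G$ by time $t$ tends to $0$. Hence $\inf_xP^t(x,G)\to1$, and $\nu^\varepsilon(G)\to1$.

On the closed set $G$, a single unit serves the disks around both $s_1$ and $s_2$. So $E\ge(1-\beta)(1-\kappa)/8\ge1/24$ there. On the other hand,

$$\min E\le E(s_1,s_2)\le\tfrac12\big(\rho^2+121(\kappa+\beta)\big).$$

Choose $\rho$ and $\kappa$ small, and then $\beta$. □

## Conclusion

Connectedness and nonsingularity suffice for the Doeblin recurrence of the CLVQ algorithm, and a small gain costs at most a time $e^{O(1/\varepsilon)}$. We have identified the exact exponent only for densities with convex support that satisfy $(\mathscr F)$. For nonconvex supports, a unit may have a cell of zero mass and the proof of Lemma 5 breaks down. In that case, we leave open both the existence of the exponent and the conjecture of [5] on the boundary of $D$. Theorem 3(c) shows that even waiting for stationarity at each small gain does not guarantee a nearly optimal quantizer.
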